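\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{A Short Derivation of the Stable Throughput Boundary of an Energy Harvesting Relay System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source and a relay reach a destination by random access over a collision channel with erasures. Packets and energy arrive at both nodes as Bernoulli processes, the harvesting rates are positive, and buffers and batteries are unlimited. Pappas, Kountouris, Jeon, Ephremides and Traganitis found the boundary of the set of arrival rates that some choice of transmission probabilities can stabilize. We give a short, self-contained proof of their theorem. It rests on one number: the larger of the two queue drifts, minimized over the transmission rates that the harvested energy can sustain. The network can be stabilized when this number is negative and cannot when it is positive. One formula then gives every piece of the boundary. As in the original theorem, rates on the boundary itself are not classified.
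\end{abstract}

\section{Introduction}

A wireless node that harvests its energy can run indefinitely, but it can transmit only as often as its supply allows. When traffic is bursty, the cost of this restriction is measured by the stability region, the set of arrival rates for which the queues settle to a steady state.

Under random access this region is hard to find, since a node interferes with others only while it has packets. Tsybakov and Mikhailov \cite{TM} solved the case of two nodes with unlimited energy. Rao and Ephremides \cite{RE} introduced dominant systems, in which some nodes send dummy packets, and the saturation of subsets of nodes was developed further in \cite{Sz,BJL}. Jeon and Ephremides \cite{JE} treated two harvesting nodes without cooperation.

Pappas \emph{et al.} let one harvesting node relay for the other. They bounded the stability region for fixed transmission probabilities in \cite{Pconf}, and found its union over all such probabilities in \cite[Theorem III.1]{P}. Their proof follows the plan of \cite{JE} and is the only one we know. It takes an inner bound from the saturated throughputs. It builds an outer bound from two dominant systems, using Loynes' theorem and the stationary fraction of active slots in each. It then solves two constrained optimization problems case by case, and matches the outcome with the inner bound.

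This paper proves the theorem without computing any region for fixed transmission probabilities. Three observations shorten the argument.
\begin{itemize}
\item For achievability, each transmission probability can be taken strictly below the harvesting rate. The batteries then run out only finitely often and can be ignored.
\item For the converse, once one node is saturated, both queues follow their drifts at \emph{some} sustainable pair of transmission rates. We never need to know which pair, and one argument serves for both nodes.
\item Both directions depend on the sign of the same number. There is nothing to match, and the only optimization is to minimize $z+u/z$ over an interval.
\end{itemize}

Several ingredients are borrowed. Passing from a saturated system to the real one along paths on which a queue never empties is the idea of \cite{RE}, used with batteries in \cite[Lemma 4.2]{JE}. To decouple a saturated node from the other node, a step taken without proof in \cite{P}, we use the output theorem of Hsu and Burke \cite{HB}, which we reprove, and a martingale argument in the manner of Wolff \cite{W}. After a linear change of coordinates, the boundary is the curve of \cite[Corollary 3.2]{JE}. Beyond basic Markov chain theory, we quote only Foster's criterion and the strong law of large numbers for bounded martingale differences.

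Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} proves the drift conditions, Section~\ref{sec:proof} turns them into the boundary curve, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

The model is that of \cite{P}, with source $S$, relay $R$ and destination $D$. At the start of slot $t=0,1,\dots$, node $i\in\{S,R\}$ holds $Q_i(t)$ packets and $B_i(t)$ energy units. During the slot it receives $a_i(t)$ external packets, harvests $h_i(t)$ energy units and tosses a coin $c_i(t)$. These are Bernoulli variables with means $\lambda_i$, $\delta_i$ and $q_i$. They and the channel states are mutually independent, and independent across slots. The indicator $X_i(t)$ that node $i$ transmits satisfies
\begin{equation}\label{eq:dyn}
X_i(t)=c_i(t)\,\mathbf 1\{B_i(t)>0\}\,\mathbf 1\{Q_i(t)>0\},\qquad
B_i(t+1)=B_i(t)-X_i(t)+h_i(t).
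\end{equation}

Simultaneous transmissions both fail. A lone transmission from $i$ is decoded at $j$ with probability $p_{ij}$, where $p_{RD}>p_{SD}$. A packet decoded at $D$ leaves the network. A source packet decoded at $R$ but not at $D$ moves to the queue of $R$. All other packets stay where they are. Put
\[
\alpha=p_{SD}+(1-p_{SD})p_{SR},\qquad \beta=(1-p_{SD})p_{SR},\qquad \gamma=p_{RD}.
\]
Throughout we assume $\alpha,\delta_S,\delta_R>0$, since otherwise some node can serve only finitely many packets.

Given the past and $X(t)=(X_S(t),X_R(t))$, the mean of $Q_i(t+1)-Q_i(t)$ is $d_i(X(t))$, where
\begin{equation}\label{eq:drift}
\begin{aligned}
d_S(x)&=\lambda_S-\alpha x_S(1-x_R),\\
d_R(x)&=\lambda_R+\beta x_S(1-x_R)-\gamma x_R(1-x_S).
\end{aligned}
\end{equation}
On $[0,1]^2$, the drift $d_i$ is affine in each coordinate, nonincreasing in $x_i$, and nondecreasing in the other coordinate.

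The network is \emph{stable} if, from every initial state, each $Q_i(t)$ converges in distribution to a finite random variable. Section~\ref{sec:init} shows that the results are the same if one fixes a single initial state instead. The \emph{closure of the stability region}, $\mathcal L(\delta_S,\delta_R)$, is the set of $\lambda=(\lambda_S,\lambda_R)\in[0,1]^2$ for which some $q=(q_S,q_R)\in[0,1]^2$ makes the network stable.

\section{Main Results}\label{sec:main}

Let $\mathcal X=[0,\delta_S]\times[0,\delta_R]$ be the set of sustainable transmission rates, and define
\[
\Phi(\lambda)=\min_{x\in\mathcal X}\max\{d_S(x),d_R(x)\}.
\]
The sign of $\Phi$ gives a sufficient condition and a necessary condition for stability.

\begin{proposition}\label{prop:suff}
If $\Phi(\lambda)<0$, then the network is stable for some $q\in[0,1]^2$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:suff}.
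\end{proof}

\begin{proposition}\label{prop:nec}
If $\Phi(\lambda)>0$, then the network is unstable for every $q\in[0,1]^2$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:nec}.
\end{proof}

To describe the boundary, define the following points of the $(\lambda_S,\lambda_R)$ plane:
\begin{align*}
\mathsf A=\mathsf E&=(0,\ \gamma\delta_R),\\
\mathsf B&=\big(\alpha(1-\delta_R)^2,\ \gamma\delta_R^2-\beta(1-\delta_R)^2\big),\\
\mathsf C&=\big(\alpha\delta_S^2,\ \gamma(1-\delta_S)^2-\beta\delta_S^2\big),\\
\mathsf F&=\big(\alpha\delta_S(1-\delta_R),\ \gamma\delta_R(1-\delta_S)-\beta\delta_S(1-\delta_R)\big),\\
\mathsf T&=(\alpha\delta_S,\ -\beta\delta_S).
\end{align*}

\begin{theorem}[Pappas \emph{et al.} \cite{P}]\label{thm}
If $\delta_S+\delta_R\ge1$, let $\Gamma$ consist of the segment $\mathsf{AB}$, the arc
\begin{equation}\label{eq:arc}
\sqrt{\frac{\lambda_S}{\alpha}}+\sqrt{\frac{\beta\lambda_S}{\alpha\gamma}+\frac{\lambda_R}{\gamma}}=1
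\end{equation}
from $\mathsf B$ to $\mathsf C$, and the segment $\mathsf{CT}$. If $\delta_S+\delta_R<1$, let $\Gamma$ consist of the segments $\mathsf{EF}$ and $\mathsf{FT}$.

Then $\Gamma$ bounds $\mathcal L(\delta_S,\delta_R)$ in the nonnegative quadrant. That is, every $\lambda\ge0$ strictly below $\Gamma$ belongs to $\mathcal L(\delta_S,\delta_R)$, and every point of $\mathcal L(\delta_S,\delta_R)$ lies on or below $\Gamma$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\emph{Remark 1:} In \cite{P} the last segment ends on the $\lambda_S$ axis, at a point $\mathsf D$ or $\mathsf G$. If the corner $\mathsf C$, respectively $\mathsf F$, lies in the quadrant, this is exactly where our last segment meets the axis. We check this at the end of Section~\ref{sec:proof}.

\emph{Remark 2:} If that corner lies below the axis, the two descriptions still agree above the axis. The region then ends where an earlier piece of $\Gamma$ meets the axis, and the last segment printed in \cite{P} should be discarded. For example, if $\delta_S=\delta_R=1$ and $\beta>0$, the printed $\mathsf D$ is the origin, while \eqref{eq:arc} meets the axis at $\lambda_S=\alpha\gamma/(\sqrt\beta+\sqrt\gamma)^2$.

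\section{Analysis}\label{sec:analysis}

We use two standard facts.
\begin{itemize}
\item \emph{Foster's criterion} \cite{F}. Suppose a countable Markov chain has a function $V\ge0$ whose mean one-step increment is finite everywhere and at most $-1$ outside a finite set. Then, from every state, the chain returns to that set in finite mean time.
\item \emph{The strong law.} The sum of the first $n$ terms of a uniformly bounded martingale difference sequence is almost surely $o(n)$.
\end{itemize}

\subsection{Sufficient Conditions}\label{sec:suff}

Let $\Phi(\lambda)<0$. By continuity there are $q$ and $\varepsilon>0$ with $0<q_i<\delta_i$ and $d_i(q)\le-\varepsilon$ for both $i$.

First delete the factors $\mathbf 1\{B_i(t)>0\}$ from \eqref{eq:dyn}, so that $Q=(Q_S,Q_R)$ is a Markov chain. When $Q_i>0$, node $i$ transmits with probability $q_i$, and the other node $j$ transmits independently with probability at most $q_j$. The mean increment of $Q_i$ is then at most $d_i(q)$. Hence the mean increment of $Q_S^2+Q_R^2$ is at most $5-2\varepsilon(Q_S+Q_R)$, and Foster's criterion applies. Since $d_i(q)<0$ forces $\lambda_i<1$, the state $(0,0)$ can be reached from every state and has a self-loop. So this chain converges in distribution to the same law $\pi$ from every initial state.

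Now restore the batteries. Almost surely
\[
B_i(n)\ge\sum_{t<n}\big(h_i(t)-c_i(t)\big)\longrightarrow\infty .
\]
Thus the probability $\eta_m$ that some battery is empty at some time $t\ge m$ tends to $0$ as $m\to\infty$. Outside that event, the queues agree from time $m$ on with the battery-free chain started at $Q(m)$ and driven by the same inputs. The total variation distance between the law of $Q(n)$ and $\pi$ therefore has upper limit at most $\eta_m$, for every $m$. This proves Proposition~\ref{prop:suff}. \hfill$\square$

\subsection{Necessary Conditions}\label{sec:nec}

Fix $q$, and put $s_i=\min(\delta_i,q_i)$ and $s=(s_S,s_R)$. To \emph{saturate} node $i$ is to delete the factor $\mathbf 1\{Q_i(t)>0\}$ from \eqref{eq:dyn} and keep every other rule. In particular, the relay accepts packets from a saturated source as usual. At a saturated node, $Q_i$ is just a counter of arrivals minus successes. It may become negative, and it affects no transmission.

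The estimates below hold almost surely from any initial state. Their $o(n)$ terms are uniform in $0\le m\le n$, because $e(n)=o(n)$ implies $\max_{m\le n}|e(m)|=o(n)$.

\begin{lemma}\label{lem:rate}
Whichever nodes are saturated, $\sum_{t<n}X_i(t)\le s_in+o(n)$. If node $i$ is saturated, or if $Q_i(t)>0$ for all $m\le t<n$, then
\[
\sum_{m\le t<n}X_i(t)\ge s_i(n-m)-o(n).
\]
\end{lemma}
\begin{proof}
Every transmission needs an energy unit and a coin equal to $1$, which gives the upper bound. For the lower bound, let $k$ be the last slot in $[m,n)$ with $B_i(k)=0$, or $k=m$ if there is none. All energy harvested in $[m,k)$ is spent in $[m,k)$, and $X_i(t)=c_i(t)$ for $k<t<n$. The sum is therefore at least
\[
\sum_{m\le t<k}h_i(t)+\sum_{k<t<n}c_i(t)=\delta_i(k-m)+q_i(n-k)+o(n).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dec}
Let node $i$ be saturated, and let $j$ be the other node, saturated or not. Let $x^{m,n}$ have $i$-coordinate $s_i$ and $j$-coordinate equal to the average of $X_j$ over $[m,n)$, taken as $0$ if $m=n$. Then
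\begin{equation}\label{eq:fluid}
Q_\ell(n)-Q_\ell(m)=(n-m)\,d_\ell(x^{m,n})+o(n),\qquad \ell\in\{S,R\}.
\end{equation}
\end{lemma}
\begin{proof}
By the strong law, the left side is $\sum_{m\le t<n}d_\ell(X(t))+o(n)$. The function $d_\ell$ is affine in each coordinate, and $\sum_{t<n}(X_i(t)-s_i)=o(n)$ by Lemma~\ref{lem:rate}. So it suffices to show that
\begin{equation}\label{eq:orth}
\sum_{t<n}\big(X_i(t)-s_i\big)X_j(t)=o(n).
\end{equation}

Suppose $q_i\le\delta_i$. Since $X_i\le c_i$, Lemma~\ref{lem:rate} shows that $X_i(t)=c_i(t)$ in all but $o(n)$ of the first $n$ slots. The terms $(c_i(t)-q_i)X_j(t)$ are martingale differences, and \eqref{eq:orth} follows.

Suppose $q_i>\delta_i$. We use the output theorem of \cite{HB}, whose proof is the following computation. Put $\theta=\delta_i(1-q_i)/(q_i(1-\delta_i))\in[0,1)$ and $g_k=(1-\theta)\theta^k$ for $k\ge0$. Let $\nu$ be the convolution of the law $g$ with Bernoulli$(\delta_i)$, so that $\nu_0=(1-\delta_i)g_0$ and $\nu_{k+1}=\delta_ig_k/q_i$. If $B_i(t)$ has law $\nu$, then for all $k\ge0$,
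\begin{align*}
\Pr\big(X_i(t)=1,\ B_i(t)-X_i(t)=k\big)&=\delta_i\,g_k,\\
\Pr\big(X_i(t)=0,\ B_i(t)-X_i(t)=k\big)&=(1-\delta_i)\,g_k .
\end{align*}
Hence $X_i(t)$ is Bernoulli$(\delta_i)$ and, given $X_i(t)$, the battery $B_i(t+1)$ again has law $\nu$. By induction, if $B_i(0)$ is drawn independently from $\nu$, the $X_i(t)$ are i.i.d.\ with mean $\delta_i=s_i$.

The sequence $X_i$ depends only on $B_i(0)$, $h_i$ and $c_i$. The variable $X_j(t)$ is a function of $X_i(0),\dots,X_i(t-1)$ and of the remaining inputs, which are independent of that sequence. So the terms of \eqref{eq:orth} are martingale differences, and \eqref{eq:orth} holds almost surely. As $\nu_0>0$, it also holds when $B_i(0)=0$. Finally, from any initial level the battery empties in finite time, because $q_i>\delta_i$, and we may restart the process at that time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
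We first find a nonempty set $I$ of nodes such that, when exactly these nodes are saturated,
\begin{equation}\label{eq:escape}
Q_i(n)\to\infty\quad\text{for all } i\in I,\ \text{almost surely from every initial state.}
\end{equation}
If $d_S(s)>0$ and $d_R(s)>0$, saturate both nodes. The two lemmas give $Q_i(n)/n\to d_i(s)>0$.

Otherwise $d_j(s)\le0$ for some node $j$. Saturate only the other node $i$. Given $n$, let $m\in[0,n]$ be least such that $Q_j(t)>0$ for all $m\le t<n$. Then $Q_j(m)\le\max\{Q_j(0),2\}$. Since $d_j$ is affine and nonincreasing in $x_j$, \eqref{eq:fluid} and Lemma~\ref{lem:rate} give
\[
0\le Q_j(n)\le(n-m)\,d_j(s)+o(n)\le o(n).
\]
Now \eqref{eq:fluid} with $m=0$ shows that $d_j(x^{0,n})\to0$. By Lemma~\ref{lem:rate}, the distance from $x^{0,n}$ to $\mathcal X$ tends to $0$, so
\[
\max\{d_i(x^{0,n}),\,d_j(x^{0,n})\}\ge\Phi(\lambda)-o(1).
\]
As $\Phi(\lambda)>0$, the maximum is eventually the first entry. By \eqref{eq:fluid}, $\liminf Q_i(n)/n\ge\Phi(\lambda)$, which gives \eqref{eq:escape} with $I=\{i\}$.

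In both cases the differences $Q_i(n)-Q_i(0)$, $i\in I$, are almost surely bounded below, and they do not depend on the initial values of these counters. If those values are large enough, then with probability at least $1/2$ the counters stay positive forever. On that event saturation changes nothing, so a queue of the original network tends to infinity. The network is therefore unstable.
\end{proof}

\subsection{The Initial State}\label{sec:init}

This subsection is needed only if stability is defined from one prescribed initial state. Section~\ref{sec:suff} already covers every such state. For Proposition~\ref{prop:nec}, we show that the large initial queues used above can be replaced by an event of positive probability.

Suppose that $\lambda_i>0$ for all $i\in I$. One slot with arrivals makes these queues nonempty. Restart the clock and saturate $I$. By \eqref{eq:escape}, for large $N$ the counters are positive at all times $n\ge N$ with probability at least $1/2$. Overwrite $a_i(t)$ by $1$ for $t<N$ and $i\in I$, which amounts to conditioning on an event of positive probability. This lowers no counter, and it keeps the counters from decreasing before time $N$. So with positive probability they never vanish, as required.

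In the remaining case, \eqref{eq:escape} forces $R\in I$, $\lambda_R=0$, $s_R<1$ and $\lambda_S,q_S,\beta>0$. Consider a run of slots of the original network in which $a_S=h_S=c_S=1$, only the link from $S$ to $D$ fails, and $h_R,c_R$ take the least values that have positive probability. Every finite run of this kind has positive probability. Since $s_R<1$, the relay is silent from some point of the run onward. Each later slot adds one to $Q_R$ and leaves $Q_S,B_S,B_R$ unchanged. (If $\delta_R=1$, then $B_R$ grows, but it can never be empty again and its value is irrelevant.) So $Q_R$ can be made arbitrarily large with the rest of the state fixed, which is what the proof above needs. If also $S\in I$, treat $S$ as in the preceding paragraph.

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

For $\lambda\ge0$, write $(\lambda_S,\lambda_R)=(\alpha u,\ \gamma v-\beta u)$. This linear change of coordinates preserves the relation of lying below a curve. With $r_S=x_S(1-x_R)$ and $r_R=x_R(1-x_S)$, the drifts \eqref{eq:drift} become
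\begin{equation}\label{eq:uv}
d_S=\alpha(u-r_S),\qquad d_R=\gamma(v-r_R)+\beta(r_S-u).
\end{equation}
For $0\le u\le\delta_S$, let $f(u)$ be the maximum of $r_R$ over all $x\in\mathcal X$ with $r_S\ge u$.

\emph{The graph of $f$ is $\Gamma$.} Clearly $f(0)=\delta_R$, attained at $x=(0,\delta_R)$. For $u>0$, the feasible values of $z=1-x_R$ are those with $\max\{1-\delta_R,u/\delta_S\}\le z\le1$. For each of them the best choice is $x_S=u/z$, which gives $r_S=u$ and $r_R=1+u-(z+u/z)$. The function $z+u/z$ decreases up to $z=\sqrt u$ and increases afterwards. Therefore
\begin{equation}\label{eq:f}
f(u)=(1-z)\Big(1-\frac uz\Big),\qquad z=\max\Big\{1-\delta_R,\ \sqrt u,\ \frac u{\delta_S}\Big\}.
\end{equation}
The three entries of the maximum turn $v=f(u)$ into
\[
v=\delta_R\Big(1-\frac u{1-\delta_R}\Big),\qquad \sqrt u+\sqrt v=1,\qquad v=(1-\delta_S)\Big(1-\frac u{\delta_S}\Big),
\]
respectively. The middle entry attains the maximum exactly when $(1-\delta_R)^2\le u\le\delta_S^2$. If $\delta_S+\delta_R\ge1$, the three pieces are thus $\mathsf{AB}$, the arc \eqref{eq:arc} and $\mathsf{CT}$. If $\delta_S+\delta_R<1$, that interval is empty and the other two entries cross at $u=\delta_S(1-\delta_R)$, which gives $\mathsf{EF}$ and $\mathsf{FT}$.

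\emph{Converse.} If $\lambda\in\mathcal L(\delta_S,\delta_R)$, then by Proposition~\ref{prop:nec} some $x\in\mathcal X$ has $d_S,d_R\le0$. By \eqref{eq:uv}, $u\le r_S\le\delta_S$ and $v\le r_R\le f(u)$. So $\lambda$ lies on or below $\Gamma$.

\emph{Achievability.} Let $u\le\delta_S$ and $v<f(u)$. Since $v\ge0=f(\delta_S)$, we have $u<\delta_S$. At the maximizer found above, $r_S=u$ and $r_R>v$, so $d_S=0$ and $d_R<0$. Moving $x$ slightly towards $(\delta_S,0)$ strictly increases $r_S$ and makes both drifts negative. Hence $\Phi(\lambda)<0$, and Proposition~\ref{prop:suff} gives $\lambda\in\mathcal L(\delta_S,\delta_R)$. \hfill$\square$

\medskip
It remains to check Remark 1. The abscissas of $\mathsf D$ and $\mathsf G$ in \cite{P} are
\[
\min\Big\{\frac{\alpha(1-\delta_S)^2}{\beta},\ \lambda^*\Big\}
\quad\text{and}\quad
\min\Big\{\frac{\alpha\gamma\delta_R(1-\delta_S)}{\beta},\ \lambda^*\Big\},
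\qquad
\lambda^*=\frac{\alpha\gamma\delta_S(1-\delta_S)}{\gamma(1-\delta_S)+\beta\delta_S}.
\]
If $\mathsf C$, respectively $\mathsf F$, lies in the quadrant, the last segment of $\Gamma$ meets the axis $\gamma v=\beta u$, and it does so at $\alpha u=\lambda^*$. On that segment $v\le(1-\delta_S)^2$, respectively $v\le\delta_R(1-\delta_S)$. Since $\lambda^*=\alpha\gamma v/\beta$ at the crossing and $\gamma\le1$, the relevant minimum equals $\lambda^*$. When $\beta=0$ the printed expressions involve division by zero, and the endpoint is $\mathsf T$ itself.

\section{Conclusions}\label{sec:concl}

For the two-node relay network of \cite{P}, with Bernoulli inputs and unlimited storage, the sign of one min--max drift decides whether the network can be stabilized, provided that this drift is not zero. Formula \eqref{eq:f} then gives the boundary in both harvesting regimes. Its outer entries correspond to the energy limits of the relay and of the source. Where the middle entry is strictly the largest, neither limit binds, and the boundary is that of the network with unlimited energy, as observed in \cite{P}. The argument does not decide stability on $\Gamma$ itself.

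\begin{thebibliography}{10}

\bibitem{TM}
B.~S. Tsybakov and V.~A. Mikhailov, ``Ergodicity of a slotted ALOHA system,'' \emph{Problems of Information Transmission}, vol.~15, no.~4, pp. 301--312, 1979.

\bibitem{RE}
R.~Rao and A.~Ephremides, ``On the stability of interacting queues in a multiple-access system,'' \emph{IEEE Trans. Inform. Theory}, vol.~34, no.~5, pp. 918--930, 1988.

\bibitem{Sz}
W.~Szpankowski, ``Stability conditions for some distributed systems: Buffered random access systems,'' \emph{Adv. Appl. Probab.}, vol.~26, no.~2, pp. 498--515, 1994.

\bibitem{BJL}
S.~Borst, M.~Jonckheere, and L.~Leskel\"a, ``Stability of parallel queueing systems with coupled service rates,'' arXiv:1001.1560.

\bibitem{JE}
J.~Jeon and A.~Ephremides, ``On the stability of random multiple access with stochastic energy harvesting,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~33, no.~3, 2015. Result numbers refer to arXiv:1112.5995.

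\bibitem{Pconf}
N.~Pappas, M.~Kountouris, J.~Jeon, A.~Ephremides, and A.~Traganitis, ``Network-level cooperation in energy harvesting wireless networks,'' in \emph{Proc. IEEE GlobalSIP}, 2013, pp. 383--386, arXiv:1309.1585.

\bibitem{P}
N.~Pappas, M.~Kountouris, J.~Jeon, A.~Ephremides, and A.~Traganitis, ``Effect of energy harvesting on stable throughput in cooperative relay systems,'' arXiv:1502.01134, 2015.

\bibitem{HB}
J.~Hsu and P.~J. Burke, ``Behavior of tandem buffers with geometric input and Markovian output,'' \emph{IEEE Trans. Commun.}, vol.~24, no.~3, pp. 358--361, 1976.

\bibitem{W}
R.~W. Wolff, ``Poisson arrivals see time averages,'' \emph{Operations Research}, vol.~30, no.~2, pp. 223--231, 1982.

\bibitem{F}
F.~G. Foster, ``On the stochastic matrices associated with certain queuing processes,'' \emph{Ann. Math. Statist.}, vol.~24, no.~3, pp. 355--360, 1953.

\end{thebibliography}

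\end{document}
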